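\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\snorm}[1]{\Vert #1 \Vert}
\newcommand{\inorm}[1]{\Vert #1 \Vert_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{A Besov Condition Decides Whether a Reproducing Kernel Hilbert Space Can Contain all Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a continuous activation function $\sigma$ and a $d$-dimensional domain, we show that some reproducing kernel Hilbert space contains all networks with one hidden layer if and only if $\sigma$ belongs locally to the Besov space $B^{d/2}_{2,1}(\R)$. For $d\geq 4$ the same condition decides whether a single such space contains the networks of all depths, whereas for $d\leq 3$ it does not. With suitable input features, the result for all depths holds on every compact metric space of covering dimension $4\leq d\leq\infty$.
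\end{abstract}

\vspace*{2ex}

Let $X$ be a compact metric space, $C(X)$ be its space of continuous real functions, and $\sigma:\R\to\R$ be continuous. For a set $\Phi\subset C(X)$ of input features, the neural networks with activation function $\sigma$ and $L$ hidden layers form the space $\cN_L(\Phi)$ given by
\[
 \cN_0(\Phi):=\spn\bigl(\{1\}\cup\Phi\bigr)\,,\qquad
 \cN_{L+1}(\Phi):=\spn\bigl(\{1\}\cup\{\sigma\circ f: f\in\cN_L(\Phi)\}\bigr)\,.
\]
For $X\subset\R^d$ the usual features are the coordinates. In this case $\cN_1(\Phi)$ is spanned by the constants and the neurons
\[
 \sigma_{w,b}(x):=\sigma(\ip wx+b)\,,\qquad w\in\R^d,\ b\in\R\,.
\]
Steinwart \cite{Steinwart20} proved that for uncountable $X$ no reproducing kernel Hilbert space (RKHS) contains $C(X)$, however irregular its kernel may be. Networks are typically dense in $C(X)$, but they make up only a small part of it. It is therefore natural to ask for which $\sigma$ they fit into an RKHS, that is, for which $\sigma$ there is a kernel method that is well specified for every network.

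To state the answer, we write $\hat u(\xi):=\int u(x)e^{-2\pi i\ip x\xi}\,dx$, as well as $A_0:=[-1,1]$ and $A_j:=\{\xi\in\R:2^{j-1}<|\xi|\leq 2^j\}$ for $j\geq1$. The Besov space $B^s_{2,1}(\R)$ consists of the $u\in L_2(\R)$ with finite norm
\[
 \sum_{j\geq0}2^{js}a_j(u)\,,\qquad\mbox{where}\quad a_j(u):=\Bigl(\int_{A_j}|\hat u(\xi)|^2\,d\xi\Bigr)^{1/2}\,.
\]
It is invariant under multiplication by functions in $C_c^\infty(\R)$, see e.g.~\cite[Ch.~2]{Triebel83}. We denote by $\cB^s$ the set of all continuous $\sigma$ such that $\kappa\sigma\in B^s_{2,1}(\R)$ for all $\kappa\in C_c^\infty(\R)$, and we put $\cB^\infty:=\bigcap_{s>0}\cB^s=C^\infty(\R)$. Unless stated otherwise, kernels are not assumed to be bounded or measurable. The first theorem settles the case of one hidden layer.

\begin{theorem}\label{th:shallow}
 Let $d\geq1$, $X\subset\R^d$ be compact with non-empty interior, and $\sigma:\R\to\R$ be continuous. Then the following statements are equivalent:
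 \begin{enumerate}
  \item[i)] Some RKHS on $X$ contains $\sigma_{w,b}$ for Lebesgue almost all $(w,b)$.
  \item[ii)] Some RKHS on $X$ with continuous kernel contains the constants and all $\sigma_{w,b}$.
  \item[iii)] We have $\sigma\in\cB^{d/2}$.
 \end{enumerate}
\end{theorem}

Our main result shows that from dimension four on, depth requires no additional smoothness. It also shows that the obstruction is topological, so that no choice of features avoids it.

\begin{theorem}\label{th:deep}
 Let $X$ be a compact metric space of covering dimension $d$, where $4\leq d\leq\infty$, and let $\sigma:\R\to\R$ be continuous. Then the following statements are equivalent:
 \begin{enumerate}
  \item[i)] There are a set $\Phi\subset C(X)$ separating the points of $X$ and an RKHS $H$ on $X$ with $\cN_2(\Phi)\subset H$.
  \item[ii)] There is an RKHS $H$ on $X$ with continuous kernel that is dense in $C(X)$, contains the constants, and satisfies $\sigma\circ f\in H$ for all $f\in H$.
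  \item[iii)] We have $\sigma\in\cB^{d/2}$.
 \end{enumerate}
 If $X\subset\R^d$, then the space in ii) can be chosen to contain the coordinates, and hence the usual networks of all widths and depths. The implication from i) to iii) holds for all $d\geq1$.
\end{theorem}

For example, $t\mapsto\max\{0,t\}^a$ with $a>0$ lies in $\cB^{d/2}$ if and only if $d<2a+1$, since after localization at $0$ its Fourier transform has exact order $|\xi|^{-a-1}$. Likewise, the ELU and softsign activations, whose second derivatives jump at $0$, lie in $\cB^{d/2}$ if and only if $d\leq4$. Thus one RKHS contains all ELU networks on $[0,1]^4$, while none contains even the ELU neurons on $[0,1]^5$. Theorem \ref{th:low} at the end of the paper shows that the assumption $d\geq4$ cannot be dropped.

The closest earlier work is that of Sch\"olpple and Steinwart \cite{ScSt24}. They show, up to limit cases, that classical smoothness spaces need about $d/2$ derivatives to lie in an RKHS with bounded kernel, and for Banach spaces of shallow networks they give sufficient conditions. For activations given by suitable power series, RKHSs containing networks are constructed in \cite{ZhLeJo16} and \cite[Sec.~4.1]{BiMa19}. In the negative direction, \cite{Bach17} compares network spaces with particular smaller RKHSs, and \cite{YeSh19,KaMoSr20} prove lower bounds for approximating ReLU neurons by random features or kernels as $d\to\infty$. Our necessity proof uses the restriction to a sublevel set of $k(x,x)$ from \cite{Steinwart20}, and \eqref{eq:nuclear} below is a Fourier version of the nuclearity conditions for processes with paths in an RKHS in \cite{LuBe01,Steinwart24}. Composition operators on Sobolev and Besov spaces have a long history, see e.g.~\cite{Bourdaud91,BoMoSi06} and the survey \cite{BoSi11}. However, Sobolev spaces cannot give our results: $H^s(\R^d)$ is an RKHS only for $s>d/2$, and a function in $\cB^{d/2}$ need not have any such smoothness. We will therefore adapt the space to $\sigma$.

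In the following, $C$ and $c$ denote positive constants that may change from line to line. We will repeatedly use that for an RKHS $H$ on $Y$ and an arbitrary map $\iota:X\to Y$, the set $\{h\circ\iota:h\in H\}$ with the quotient norm is the RKHS of the kernel $k(\iota(\cdot),\iota(\cdot))$, see e.g.~\cite[Thm.~4.21]{StCh08}. We begin with a local form of the necessary condition.

\begin{lemma}\label{le:necessary}
 Let $B\subset\R^d$ be bounded and open, $H$ be an RKHS on $B$ whose kernel satisfies $k(x,x)\leq M^2$ on a dense subset of $B$, $\sigma$ be continuous, and $t_0\in\R$. Assume that the set of all $(w,b)$ for which $\sigma_{w,b}\in H$ and $\ip wx+b=t_0$ for some $x\in B$ has positive Lebesgue measure. Then $\kappa\sigma\in B^{d/2}_{2,1}(\R)$ for all $\kappa\in C_c^\infty(\R)$ supported sufficiently close to $t_0$.
\end{lemma}

\begin{proof}
 A bounded sequence in $H$ that converges pointwise also converges weakly. Hence the sets
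 \[
  \Theta_m:=\bigl\{(w,b):\sigma_{w,b}\in H,\ \snorm{\sigma_{w,b}}_H\leq m\bigr\}\,,\qquad m\in\N\,,
 \]
 are closed, and $(w,b)\mapsto\sigma_{w,b}$ is weakly continuous on each of them. By assumption there are an $m$, a density point $(w_0,b_0)$ of $\Theta_m$ with $w_0\neq0$, and an $x_0\in B$ with $\ip{w_0}{x_0}+b_0=t_0$. After an affine change of coordinates and a translation of $\sigma$ we may assume $x_0=0$, $w_0=(1,0,\dots,0)$, and $t_0=b_0=0$.

 Let $H_0$ be the closed span of the neurons with parameters in $\Theta_m$. It is separable by weak continuity. For $x\in B$ let $\Lambda(x)$ be the orthogonal projection of $k(\cdot,x)$ onto $H_0$, and put $\Lambda(x):=0$ for $x\notin B$. Every finite linear combination $h$ of these neurons is continuous, and so the bound $|h(x)|\leq M\snorm h_H$ extends from the dense subset to all of $B$. Consequently, $\snorm{\Lambda(x)}_H\leq M$ and $\Lambda$ is weakly continuous on $B$.

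 We now fix an $r>0$ with $(-3r,3r)^d\subset B$, write $U:=\{w:\snorm{w-w_0}_1<1/2\}$, and define
 \[
  Z_w:=\bigl\{z\in(-r,r)^d:(w,-\ip wz)\in\Theta_m\bigr\}\,,\qquad w\in U\,.
 \]
 Since $\Theta_m$ meets $U\times(-r/2,r/2)$ in a set of positive measure, Fubini's theorem shows that the Lebesgue measure $\mu(w)$ of $Z_w$ is positive on a subset of $U$ of positive measure. We put $\Psi_w(z):=\sigma_{w,-\ip wz}\in H_0$ for $z\in Z_w$, and $\Psi_w(z):=0$ otherwise. By Pettis' theorem, $\Lambda$ and $(w,z)\mapsto\Psi_w(z)$ are Bochner measurable. They are also bounded and have bounded support.

 Let $\kappa\in C_c^\infty((-r/2,r/2))$ and $\tau:=\kappa\sigma$. We split vectors as $y=(y_1,y')$ and fix a non-zero $\rho\in C_c^\infty((-r,r)^{d-1})$, where $\rho:=1$ if $d=1$. For $w\in U$ the functions
 \[
  \chi_w(y):=\kappa(\ip wy)\rho(y')\qquad\mbox{and}\qquad u_w(y):=\tau(\ip wy)\rho(y')
 \]
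 are supported in $(-2r,2r)^d$, and $|\hat\chi_w(\zeta)|\leq C(1+|\zeta|)^{-d-1}$ uniformly in $w$. For $z\in Z_w$ and $x\in\R^d$ the reproducing property gives
 \[
  u_w(x-z)=\chi_w(x-z)\,\ip{\Lambda(x)}{\Psi_w(z)}_H\,.
 \]
 We multiply by $e^{-2\pi i\ip\xi{x-z}}$, integrate over $x$ and $z$, and insert the Fourier inversion formula for $\chi_w$. In the complexification of $H_0$ this yields
 \[
  \mu(w)\hat u_w(\xi)=\int_{\R^d}\hat\chi_w(\zeta)\,\bigl\langle\hat\Lambda(\xi-\zeta),\hat\Psi_w(\xi-\zeta)\bigr\rangle_H\,d\zeta\,.
 \]
 For $G(\xi):=\int_U\mu(w)^2|\hat u_w(\xi)|^2\,dw$, the inequalities of Minkowski and Cauchy--Schwarz together with Plancherel's theorem thus give
 \begin{equation}\label{eq:nuclear}
  \int_{\R^d}\sqrt{G(\xi)}\,d\xi\leq C\Bigl(\int\snorm{\Lambda(x)}_H^2\,dx\Bigr)^{1/2}\Bigl(\int_U\int\snorm{\Psi_w(z)}_H^2\,dz\,dw\Bigr)^{1/2}<\infty\,.
 \end{equation}

 It remains to translate \eqref{eq:nuclear} into a property of $\tau$. A linear substitution shows
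 \[
  \hat u_w(\xi)=w_1^{-1}\,\hat\tau(\xi_1/w_1)\,\hat\rho(\xi'-\xi_1w'/w_1)\,,
 \]
 where $1/2<w_1<3/2$. For $j\geq3$ let $S_j:=\{\xi:2^{j-2}<|\xi_1|\leq2^{j+1}\}$. Integrating first over $\xi'$ and then over $\xi_1$ we find $\int_{S_j}G\geq c\,a_j(\tau)^2$. On the other hand, for fixed $\xi\in S_j$, integration over $w'$ produces a factor $|\xi_1|^{1-d}$, and integration over $w_1$ produces a further factor $|\xi_1|^{-1}$. This gives
 \[
  G(\xi)\leq C\,2^{-jd}\sum_{|l-j|\leq2}a_l(\tau)^2\,,\qquad\xi\in S_j\,.
 \]
 For $c_j:=2^{jd/2}a_j(\tau)$ the two estimates imply
 \[
  c_j^2\leq C\Bigl(\sum_{|l-j|\leq2}c_l\Bigr)\int_{S_j}\sqrt G\,,\qquad j\geq3\,.
 \]
 Each $\xi$ lies in at most three $S_j$. By \eqref{eq:nuclear} and the Cauchy--Schwarz inequality, the sums $T_n:=1+\sum_{j\leq n}c_j$ therefore satisfy $T_n\leq K\,T_{n+2}^{1/2}$ with a $K\geq1$ independent of $n$. Iterating gives $T_n\leq K^2(T_{n+2l})^{2^{-l}}$ for all $l$. Since $c_j\leq2^{jd/2}\snorm\tau_2$, the sequence $(T_n)$ grows at most exponentially, and $l\to\infty$ yields $T_n\leq K^2$. In other words, $\tau\in B^{d/2}_{2,1}(\R)$.
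\end{proof}

For bounded kernels the lemma says more than Theorem \ref{th:shallow}. For instance, if $d\geq3$, then almost no ReLU neuron whose kink meets the interior of $X$ lies in $H$.

Let us now turn to the construction of RKHSs. Given a positive sequence $W=(W_j)_{j\geq0}$, we define $v(\xi):=2^jW_j$ for $\xi\in A_j$, and we write $H_W$ for the space of all real $u\in L_2(\R)$ with
\[
 \snorm u_W^2:=\int_\R v(\xi)|\hat u(\xi)|^2\,d\xi=\sum_{j\geq0}2^jW_j\,a_j(u)^2<\infty\,.
\]
In addition, for $R\in\N$ we fix a $\kappa_R\in C_c^\infty(\R)$ that equals $1$ on $[-R,R]$.

\begin{lemma}\label{le:weights}
 Let $d\in\N$ and $\sigma\in\cB^{d/2}$. Then there is a positive sequence $W$ such that $\kappa_R\sigma\in H_W$ for all $R\in\N$ and, for all $j,l\geq0$,
 \[
  2^{d-3/2}\leq\frac{W_{j+1}}{W_j}\leq2^{d-1/2}\,,\qquad W_{j+l}\leq CW_jW_l\,,\qquad\sum_{n\geq0}\frac{2^{n(d-1)}}{W_n}<\infty\,.
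 \]
\end{lemma}

\begin{proof}
 By adding small multiples of countably many summable sequences we find a non-zero, non-negative, summable sequence $(c_j)_{j\in\Z}$ with $2^{jd/2}a_j(\kappa_R\sigma)\leq C_R\,c_j$ for all $R$ and all $j\geq0$. Let $p$ be its convolution with $(2^{-|j|/2})_{j\in\Z}$, normalized to have sum one. Following the familiar device of summing iterates, we define
 \[
  \gamma:=\sum_{m\geq1}m^{-2}p^{*m}\,,
 \]
 where $p^{*m}$ is the $m$-th convolution power. Then $\gamma$ is summable and $c_j\leq C\gamma_j$. Since $\gamma$ is the convolution of $(2^{-|j|/2})$ with a non-negative sequence, we have $2^{-1/2}\leq\gamma_{j+1}/\gamma_j\leq2^{1/2}$. Moreover, $\sum_{n=1}^{m-1}n^{-2}(m-n)^{-2}\leq14m^{-2}$ implies $\gamma_j\gamma_l\leq(\gamma*\gamma)_{j+l}\leq14\gamma_{j+l}$. Hence $W_j:=2^{j(d-1)}/\gamma_j$ has the three displayed properties, and $\snorm{\kappa_R\sigma}_W^2\leq C_R^2\sum_jc_j^2/\gamma_j<\infty$.
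\end{proof}

For this sequence, $v$ is non-decreasing in $|\xi|$ and satisfies $v(2\xi)\leq Cv(\xi)$. Consequently, $V(\xi):=v(\xi_1)+\dots+v(\xi_d)$ is comparable to $v(|\xi|)$ on $\R^d$, grows polynomially, and satisfies
\begin{equation}\label{eq:integrable}
 \int_{\R^d}\frac{d\xi}{V(\xi)}\leq C\sum_{j\geq0}\frac{2^{jd}}{2^jW_j}<\infty\,.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:shallow}]
 Clearly, \emph{ii)} implies \emph{i)}. If \emph{i)} holds, then by Baire's theorem one of the sets $\{x:k(x,x)\leq M^2\}$, $M\in\N$, is dense in an open ball $B\subset X$. Lemma \ref{le:necessary} applies to the restriction of the RKHS to $B$ and to every $t_0\in\R$. A partition of unity then gives \emph{iii)}.

 Now assume \emph{iii)} and choose $W$ by Lemma \ref{le:weights}. By \eqref{eq:integrable}, the real $g\in L_2(\R^d)$ with $\int V|\hat g|^2<\infty$ form an RKHS with continuous kernel $\int e^{2\pi i\ip\xi{x-y}}V(\xi)^{-1}d\xi$. This space contains $C_c^\infty(\R^d)$ and all functions $y\mapsto(\kappa_R\sigma)(y_1)\kappa_R(y_2)\cdots\kappa_R(y_d)$. By the doubling property of $v$ it is invariant under invertible affine substitutions. Its restriction to $X$ therefore contains the constants and all neurons.
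\end{proof}

Deep networks require the following composition estimate on the line. For power weights, composition theorems of this kind go back to \cite{Bourdaud91,BoMoSi06}. We need the irregular weights of Lemma \ref{le:weights}, and we need a bound that is linear in $\snorm f_W$, since it will be integrated over a family of lines.

\begin{lemma}\label{le:composition}
 Let $2<\alpha\leq\beta<2\alpha-1$ and $W$ be a positive sequence with $2^\alpha\leq W_{j+1}/W_j\leq2^\beta$ and $W_{j+l}\leq CW_jW_l$ for all $j,l\geq0$. Then $H_W$ consists of bounded $C^1$-functions with bounded derivative. Moreover, for all $R>0$ and all $\tau\in H_W$ with $\tau(0)=0$ there is a $K<\infty$ such that
 \[
  \snorm{\tau\circ f}_W\leq K\snorm f_W\qquad\mbox{for all }f\in H_W\mbox{ with }\inorm f\leq R\,.
 \]
\end{lemma}

\begin{proof}
 Since $\alpha>2$, we have $\int(1+\xi^2)/v(\xi)\,d\xi<\infty$. Hence $(1+|\xi|)\hat u$ is integrable for $u\in H_W$, which gives the first assertion. As $H_W$ is invariant under dilations, we may assume $R=1/4$. We fix a $q$ with $2\leq q<\alpha$ and $\beta<2q-1$, and an $r\in\N$ with $\beta<2r+1$. No constant below depends on $f$.

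 For $j\geq0$ let $\cD_j$ be the family of intervals $[i2^{-j},(i+2)2^{-j}]$, $i\in\Z$. Every interval of length at most $2^{-j}$ is contained in a member of $\cD_j$. For $j\geq1$, the member with index $i$ is contained in the member of $\cD_{j-1}$ with index $\lfloor i/2\rfloor$, which we call its parent. Thus every interval has two children. We denote by $E_r(u,I)$ the error of best uniform approximation of $u$ on $I$ by polynomials of degree at most $r$, and we write
 \[
  N_r(u)^2:=\sum_{j\geq0}W_j\sum_{I\in\cD_j}E_r(u,I)^2\,.
 \]
 Finally, with $\osc_I u:=\sup_Iu-\inf_Iu$, we put $\omega(I):=\osc_If'$ if $I\in\cD_j$ for some $j\geq1$, and $\omega(I):=\sup_I|f'|$ if $I\in\cD_0$.

 Our first goal is to establish three estimates of a standard type, namely
 \begin{align}
  \snorm u_W&\leq C\bigl(\snorm u_2+N_{r^2}(u)\bigr)&&\mbox{for continuous }u\in L_2(\R)\,,\label{eq:est1}\\
  N_r(u)&\leq C\snorm u_W&&\mbox{for }u\in H_W\,,\label{eq:est2}
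 \end{align}
 and
 \begin{equation}\label{eq:est3}
  \Omega:=\sum_{j\geq0}W_j\sum_{I\in\cD_j}\bigl(2^{-j}\omega(I)\bigr)^q\leq C\snorm f_W^2\,.
 \end{equation}
 For \eqref{eq:est1}, let $j\geq1$ and consider the difference $\Delta_h^mu$ of order $m:=r^2+1$ and step $h:=2^{-j}/m$. On the left half of $I\in\cD_j$ it is bounded by $2^mE_{r^2}(u,I)$. Since $|e^{2\pi i\xi h}-1|\geq c$ on $A_j$, we obtain
 \[
  a_j(u)^2\leq C\snorm{\Delta_h^mu}_2^2\leq C2^{-j}\sum_{I\in\cD_j}E_{r^2}(u,I)^2\,,
 \]
 and \eqref{eq:est1} follows.

 Next, let $2\leq p<\infty$ and $g\in L_2(\R)$ with $\supp\hat g\subset[-2^{l+1},2^{l+1}]$. Then
 \begin{equation}\label{eq:pp}
  \sum_{I\in\cD_j}\sup_I|g|^p\leq C\,2^{\max\{j,l\}}\snorm g_p^p\,.
 \end{equation}
 Indeed, for $j\geq l$ this follows from $\sup_I|g|^p\leq C|I|^{-1}\int_I|g|^p+C|I|^{p-1}\int_I|g'|^p$ and Bernstein's inequality $\snorm{g'}_p\leq C2^l\snorm g_p$. For $j<l$ it follows by writing each $I\in\cD_j$ as a union of members of $\cD_l$. Applying \eqref{eq:pp} to $g$ if $j\leq l$, and to $g^{(m+1)}$ in Taylor's formula if $j>l$, we get for each fixed $m\geq0$
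 \begin{equation}\label{eq:band}
  \Bigl(\sum_{I\in\cD_j}E_m(g,I)^p\Bigr)^{1/p}\leq C\,2^{l/p}\min\bigl\{1,2^{-(j-l)(m+1-1/p)}\bigr\}\snorm g_p\,.
 \end{equation}
 For $u\in H_W$ let $u=\sum_{l\geq0}u_l$ be a smooth Littlewood--Paley decomposition, so that $\hat u_l$ vanishes outside $A_l\cup A_{l+1}$ and $\inorm{u_l}\leq C\inorm u$. The series and its derivative converge uniformly, and the numbers $x_l:=(2^lW_l)^{1/2}\snorm{u_l}_2$ satisfy $\sum_lx_l^2\leq C\snorm u_W^2$. By \eqref{eq:band} with $p=2$ and $m=r$ we have
 \[
  \Bigl(W_j\sum_{I\in\cD_j}E_r(u,I)^2\Bigr)^{1/2}\leq C\sum_{l\geq j}2^{-(l-j)\alpha/2}x_l+C\sum_{l<j}2^{-(j-l)(2r+1-\beta)/2}x_l\,,
 \]
 and Young's inequality gives \eqref{eq:est2}. Similarly, $y_l:=(2^lW_l)^{1/q}\snorm{f_l}_q$ satisfies $\sum_ly_l^q\leq C\snorm f_W^2$, because $\snorm{f_l}_q^q\leq\inorm{f_l}^{q-2}\snorm{f_l}_2^2\leq C\snorm{f_l}_2^2$. We apply \eqref{eq:band} with $p=q$ and $m=0$ to $f_l'$, using \eqref{eq:pp} instead if $j=0$. This yields
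 \[
  \Bigl(W_j\sum_{I\in\cD_j}\bigl(2^{-j}\omega(I)\bigr)^q\Bigr)^{1/q}\leq C\sum_{l\geq j}2^{-(l-j)(\alpha-q)/q}y_l+C\sum_{l<j}2^{-(j-l)(2q-1-\beta)/q}y_l\,,
 \]
 and Young's inequality gives \eqref{eq:est3}.

 Let us now consider the composition. Intervals on which $f$ is constant do not contribute to $N_{r^2}(\tau\circ f)$. For every other $I\in\bigcup_j\cD_j$ there is an $n\geq0$ with
 \[
  2^{-n-2}<\osc_If\leq2^{-n-1}\,.
 \]
 Let $P$ be a best approximation of $f$ on $I$ of degree at most $r$. Since $E_r(f,I)\leq\frac12\osc_If$, we can choose a $J(I)\in\cD_n$ that contains both $f(I)$ and $P(I)$. If $Q$ is a best approximation of $\tau$ on $J(I)$ of degree at most $r$, then comparing $\tau\circ f$ with $Q\circ P$ shows
 \begin{equation}\label{eq:chain}
  E_{r^2}(\tau\circ f,I)\leq\inorm{\tau'}E_r(f,I)+E_r(\tau,J(I))\,.
 \end{equation}
 The main point is to control how often an interval $J$ occurs here. We claim that
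 \begin{equation}\label{eq:count}
  \sum_{j\geq0}W_j\cdot\#\{I\in\cD_j:J(I)=J\}\leq C\,W_n\,\Omega\qquad\mbox{for all }n\geq0,\ J\in\cD_n\,.
 \end{equation}

 To prove this, we fix $J\in\cD_n$ and write $t_j:=2^{j-n-4}$. Let $I\in\cD_j$ satisfy $J(I)=J$. By the mean value theorem, $|f'|>2t_j$ at some point of $I$. Starting from $I$ and passing repeatedly to the parent, let $I^*\in\cD_{j-l}$, $l\geq0$, be the first interval with $\omega(I^*)\geq t_j$. It exists by the definition of $\omega$ on $\cD_0$. If $l\geq1$, then $f'$ oscillates by less than $t_j$ on the child $I^\circ$ of $I^*$ through which we have passed, and hence $|f'|>t_j$ on all of $I^\circ$. This has two consequences.

 First, $2^{l-n-4}=|I^\circ|\,t_j\leq2\inorm f\leq1/2$, so that $l\leq n+3$. This bound is trivially true for $l=0$, too. Since $q<\alpha$, it implies $W_l\leq CW_n2^{(l-n)q}$, and therefore
 \begin{equation}\label{eq:charge}
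  W_j\leq CW_{j-l}W_l\leq CW_nW_{j-l}\bigl(2^{-(j-l)}t_j\bigr)^q\,.
 \end{equation}
 Second, for fixed $j$, at most $32$ intervals $I\in\cD_j$ with $J(I)=J$ lead to the same $I^*$. This is clear if $l=0$. If $l\geq1$, then $f$ is strictly monotone on $I^\circ$, so the images $f(I)$ of the intervals that pass through $I^\circ$ cover almost every point of $J$ at most twice. Each image has length greater than $|J|/8$, and hence there are at most $16$ of them for each child of $I^*$.

 We now sum \eqref{eq:charge}, grouping the intervals $I$ by $I^*$. For fixed $I^*$ only levels $j$ with $t_j\leq\omega(I^*)$ occur, and the sum of $t_j^q$ over these levels is at most $2\omega(I^*)^q$. This proves \eqref{eq:count}.

 Combining \eqref{eq:chain} and \eqref{eq:count} with \eqref{eq:est2} and \eqref{eq:est3}, we arrive at
 \[
  N_{r^2}(\tau\circ f)^2\leq CN_r(f)^2+CN_r(\tau)^2\,\Omega\leq C\snorm f_W^2\,.
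 \]
 Since $\snorm{\tau\circ f}_2\leq\inorm{\tau'}\snorm f_2$, the assertion follows from \eqref{eq:est1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:deep}]
 The implication from \emph{ii)} to \emph{i)} follows by taking $\Phi:=H$.

 Let us assume \emph{i)}, where any $d\geq1$ is allowed. Polynomials satisfy \emph{iii)}, so suppose that $\sigma$ is not a polynomial. Then the neurons span a dense subspace of $C(Y)$ for every compact $Y\subset\R^m$, see \cite{LeLiPiSc93}. Together with the Stone--Weierstrass theorem this shows that $\cN_1(\Phi)$ is dense in $C(X)$. Now let $n\in\N$ with $n\leq d$. By \cite[Thm.~VI~2]{HuWa41} there is a continuous map $X\to\R^n$ with a stable value. That is, there are a continuous $F_0:X\to\R^n$ and a $\delta>0$ such that every continuous map at uniform distance less than $2\delta$ from $F_0$ takes the value $0$. We choose an $F:X\to\R^n$ with components in $\cN_1(\Phi)$ at distance less than $\delta$ from $F_0$. Considering $F-y$, we see that $F(X)$ contains the ball $Y:=\{y\in\R^n:|y|\leq\delta\}$. Let $\iota:Y\to X$ be any map, in general discontinuous, with $F(\iota(y))=y$. Since $\sigma(\ip wF+b)\in\cN_2(\Phi)\subset H$, the RKHS $\{h\circ\iota:h\in H\}$ on $Y$ contains all neurons. Theorem \ref{th:shallow} gives $\sigma\in\cB^{n/2}$, and \emph{iii)} follows.

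 Our next goal is to derive \emph{ii)} from \emph{iii)} for $4\leq d<\infty$. We first construct a space on $\R^d\times\Gamma$, where $\Gamma:=\{0,1\}^\N$ carries the uniform product measure. Let $W$ be given by Lemma \ref{le:weights}. Because $d\geq4$, Lemma \ref{le:composition} applies with $\alpha=d-3/2$ and $\beta=d-1/2$. By \eqref{eq:integrable} and dominated convergence there are $\lambda_m>0$ with $\int(V(\xi)+\lambda_m)^{-1}d\xi\leq4^{-m}$. We index the Walsh functions on $\Gamma$ by the finite sets $S\subset\N$ and write $\hat g(\xi,S)$ for the Fourier--Walsh transform. Let $\tilde H$ be the space of all real $g\in L_2(\R^d\times\Gamma)$ with
 \[
  \snorm g_{\tilde H}^2:=\sum_S\int_{\R^d}\Bigl(V(\xi)+\sum_{m\in S}\lambda_m\Bigr)|\hat g(\xi,S)|^2\,d\xi<\infty\,.
 \]
 There are $2^{m-1}$ sets $S$ with maximum $m$, and hence the reciprocal of this weight is integrable in $(\xi,S)$. Consequently, $\tilde H$ is an RKHS with bounded and continuous kernel. By the theorems of Plancherel and Tonelli, every continuous $g\in L_2(\R^d\times\Gamma)$ satisfies
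 \begin{equation}\label{eq:lines}
  \snorm g_{\tilde H}^2=\sum_{i=1}^d\int_{\R^{d-1}\times\Gamma}\snorm{g_{i,z}}_W^2\,dz+\frac14\sum_{m\geq1}\lambda_m\snorm{g-g\circ T_m}_2^2\,,
 \end{equation}
 where both sides may be infinite. Here $g_{i,z}$ is $g$ as a function of its $i$-th variable, with the other variables fixed at $z$, and $T_m$ flips the $m$-th coordinate of $\Gamma$. Given $g\in\tilde H$, we choose an integer $R\geq\max\{1,\inorm g\}$ and put $\tau:=\kappa_R\cdot(\sigma-\sigma(0))\in H_W$. For $\tau\circ g$, the first sum in \eqref{eq:lines} is finite by Lemma \ref{le:composition}, and the second is finite since $\tau$ is Lipschitz continuous. We have thus shown
 \begin{equation}\label{eq:closed}
  \sigma\circ g-\sigma(0)\in\tilde H\qquad\mbox{for all }g\in\tilde H\,.
 \end{equation}

 The transfer to $X$ is in the spirit of Pasynkov's partial products \cite{Pasynkov65}. By a theorem of Hurewicz \cite{Hurewicz33}, every compact metric space $X$ of dimension at most $d$ admits a continuous $F:X\to\R^d$ all of whose fibers are totally disconnected. If $X\subset\R^d$, we take the inclusion. Let $x\neq y$ lie in the same fiber. This fiber splits into two disjoint compact sets containing $x$ and $y$, respectively, so it is covered by two disjoint open sets $O\ni x$ and $O'\ni y$. We choose a $\psi\in C_c^\infty(\R^d)$ with $\psi(F(x))=1$ whose support does not meet the compact set $F(X\setminus(O\cup O'))$. Then $(\psi\circ F)\mathbf 1_O$ separates $x$ and $y$. It is also continuous, since it is continuous on each of the open sets $O$, $O'$, and $X\setminus F^{-1}(\supp\psi)$, which cover $X$. The complement of the diagonal in $X\times X$ is a Lindel\"of space. Hence there is a sequence of such functions $h_m=(\psi_m\circ F)\mathbf 1_{O_m}$, where we allow $O_m=\emptyset$, that together with the components of $F$ separates all points of $X$. We now define
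 \[
  \iota(x):=\bigl(F(x),(\mathbf 1_{O_m}(x))_{m\geq1}\bigr)\in\R^d\times\Gamma\,,\qquad H:=\{g\circ\iota:g\in\tilde H\}\cap C(X)\,.
 \]
 The RKHS $\{g\circ\iota:g\in\tilde H\}$ has a bounded kernel, so $H$ is a closed subspace of it and thus an RKHS. The unit ball of $\tilde H$ is bounded and equicontinuous on the compact set $F(X)\times\Gamma$. By the Arzel\`a--Ascoli theorem, the unit ball $B_H$ of $H$ is therefore totally bounded in $C(X)$, and hence equicontinuous. Since $\snorm{k(\cdot,x)-k(\cdot,y)}_H=\sup_{h\in B_H}|h(x)-h(y)|$, the kernel of $H$ is continuous. Furthermore, $\tilde H$ contains all products of a function in $C_c^\infty(\R^d)$ and a Walsh function. It follows that $H$ contains the algebra generated by $1$, the components of $F$, and the $h_m$, which is dense in $C(X)$. By \eqref{eq:closed} we finally have $\sigma\circ f\in H$ for all $f\in H$.

 It remains to derive \emph{ii)} from \emph{iii)} for $d=\infty$, that is, for $\sigma\in C^\infty(\R)$. Every compact metric space embeds into $\T^\N$, where $\T:=\R/\Z$, and the properties in \emph{ii)} are inherited by restrictions to closed subsets. We may thus assume $X=\T^\N$. For $n\geq2$ and $R>0$ there is a constant $K(n,R)$, non-decreasing in $R$, such that
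 \begin{equation}\label{eq:moser}
  \bigl\Vert(\sigma\circ u)^{(n)}-(\sigma'\circ u)\,u^{(n)}\bigr\Vert_2\leq\snorm{u^{(n)}}_2+K(n,R)
 \end{equation}
 for all $u$ in the Sobolev space $H^n(\T)$ with $\inorm u\leq R$ and $\inorm{u'}\leq R$. Indeed, the function on the left is a sum of terms $(\sigma^{(l)}\circ u)\prod_{i=1}^l(u')^{(n_i)}$ with $2\leq l\leq n$ and $n_1+\dots+n_l=n-l$. By the Gagliardo--Nirenberg--Moser product inequality, see e.g.~\cite[Ch.~13, Sec.~3]{Taylor11}, the product has $L_2$-norm at most $C\inorm{u'}^{l-1}\snorm{u'}_{H^{n-2}}$. Now \eqref{eq:moser} follows from the inequality $\snorm{u'}_{H^{n-2}}\leq\eta\snorm{u^{(n)}}_2+C_\eta\snorm u_2$, which holds for all $\eta>0$.

 We choose $0<\varepsilon_n\leq1/n!$ with $\sum_{n\geq2}n\,\varepsilon_nK(n,n)^2<\infty$. For numbers $\lambda_m>0$ to be fixed in a moment, let $H$ consist of the real $g\in L_2(\T^\N)$ with
 \[
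  \snorm g_H^2:=\snorm g_2^2+\sum_{m\geq1}\lambda_m\snorm{\partial_mg}_2^2+\sum_{n\geq2}\varepsilon_n\sum_{i=1}^n\snorm{\partial_i^ng}_2^2<\infty\,.
 \]
 This expression has the form $\sum_\xi V_\infty(\xi)|\hat g(\xi)|^2$, where $\xi$ runs through the finitely supported integer sequences and each $V_\infty(\xi)$ is finite. If the last non-zero entry of $\xi$ has index $m$, then $V_\infty(\xi)\geq\lambda_m+\varepsilon_{m+2}\sum_{i\leq m}|\xi_i|^{2m+4}$. By dominated convergence we can thus choose $\lambda_m$ so large that the sum of $|\xi|^2/V_\infty(\xi)$ over these $\xi$ is at most $2^{-m}$. Then $\sum_\xi(1+|\xi|^2)/V_\infty(\xi)<\infty$. Consequently, $H$ is an RKHS with continuous kernel that contains all trigonometric polynomials, and for each $g\in H$ there is an $R$ with $\inorm g\leq R$ and $\inorm{\partial_ig}\leq R$ for all $i$. Applying the chain rule and \eqref{eq:moser} on almost every coordinate circle, we obtain
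 \[
  \snorm{\sigma\circ g}_H^2\leq C_R\bigl(1+\snorm g_H^2\bigr)+2\sum_{n\geq2}n\,\varepsilon_nK(n,R)^2\,.
 \]
 This is finite, since $K(n,R)\leq K(n,n)$ for $n\geq R$.
\end{proof}

We close with the low dimensions, where a second hidden layer can already make an embedding impossible.

\begin{theorem}\label{th:low}
 Let $d\in\{1,2,3\}$, $X\subset\R^d$ be compact with non-empty interior, and $\Phi$ be the set of coordinates. Then there is a $\sigma\in\cB^{d/2}$ such that no RKHS on $X$ contains $\cN_2(\Phi)$.
\end{theorem}

\begin{proof}
 We write $s:=d/2$ and fix a $\varphi\in C_c^\infty((-1/2,1/2))$ with $\varphi(x)=x$ near $0$. For $m\geq1$ let $L_m:=\{4^m,\dots,2\cdot4^m-1\}$ and
 \[
  f_m(x):=\sum_{l\in L_m}\sum_{i\in Z_l}2^{-l-j_m}\varphi(2^{j_m}x-i)\,.
 \]
 Here the $Z_l$, $l\in L_m$, are disjoint sets of integers with $\#Z_l=4^{l-2m}$, and they and $j_m\in\N$ are chosen such that $\supp f_m\subset(2^{-m-1},2^{-m})$. The summands have disjoint supports, and hence $\snorm{f_m}_2\leq\snorm{f_m'}_2\leq C2^{-m-j_m/2}$ and $\snorm{f_m''}_2\leq C2^{-m+j_m/2}$. This gives $2^{3j/2}a_j(f_m)\leq C2^{-m}2^{-|j-j_m|/2}$, so that
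 \[
  f:=\sum_{m\geq1}f_m\in B^{3/2}_{2,1}(\R)\subset B^s_{2,1}(\R)\,.
 \]
 By construction, for each $l\in L_m$ there are $4^{l-2m}$ dyadic rationals $x_0\in(0,1)$ near which $f(x)=2^{-l}(x-x_0)$.

 We claim that $g\circ f\notin\cB^s$ for some $g\in B^s_{2,1}(\R)$. Since $s\geq1/2$, convergence in $B^s_{2,1}(\R)$ implies uniform convergence. If the claim were false, the closed graph theorem would therefore show that $g\mapsto\kappa_1\cdot(g\circ f)$ is bounded on $B^s_{2,1}(\R)$. Let $\psi$ be a compactly supported orthonormal wavelet of class $C^3$ and $\psi_{j,i}:=2^{j/2}\psi(2^j\cdot-\,i)$. By the wavelet description of Besov spaces, see e.g.~\cite[Ch.~6]{Meyer92}, the functions $g_n:=2^{-ns}\psi_{n,0}$, $n\geq0$, are bounded in $B^s_{2,1}(\R)$, and
 \[
  \sum_{j\geq0}2^{js}\Bigl(\sum_{i\in\Z}|\ip u{\psi_{j,i}}_{L_2}|^2\Bigr)^{1/2}\leq C\snorm u_{B^s_{2,1}}\,.
 \]
 Let $l$ and $x_0$ be as above. For all large $n$, the number $i:=2^{n-l}x_0$ is an integer, and $\kappa_1\cdot(g_n\circ f)$ equals $2^{l/2-ns}\psi_{n-l,i}$ on the support of $\psi_{n-l,i}$. The corresponding coefficient, multiplied by $2^{(n-l)s}$, is thus $2^{-l(s-1/2)}\geq2^{-l}$. This leads to the contradiction
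 \[
  \liminf_{n\to\infty}\snorm{\kappa_1\cdot(g_n\circ f)}_{B^s_{2,1}}\geq c\sum_{m\geq1}\sum_{l\in L_m}2^{-l}\,2^{l-2m}=\infty\,.
 \]

 We may assume that the function $g$ of the claim has compact support. For $T>0$ we have $\sigma:=f+g(\cdot-T)\in\cB^s$, and if $T$ is large, then $\tilde\sigma(t):=\sigma(\sigma(t)+T)$ agrees with $g\circ f$ on $[-1,2]$. Since $g\circ f$ is constant outside $[0,1]$, we conclude $\tilde\sigma\notin\cB^s$. All neurons $\tilde\sigma_{w,b}$ belong to the space $\cN_2(\Phi)$ of $\sigma$, and by Theorem \ref{th:shallow} no RKHS contains them all.
\end{proof}

For $d\leq3$ we do not know exactly which activation functions admit an RKHS containing the networks of all depths. It is sufficient that $\sigma$ belongs locally to $H^s(\R)$ for some $s>3/2$, since the proof of Theorem \ref{th:deep} then applies with $W_j:=2^{j(2s-1)}$. For $d=3$, only activation functions of exactly the critical smoothness $3/2$ thus remain undecided.

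\end{document}
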